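\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{fs}{Finiteness principle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bregman Proximal Gradient Algorithm with Nesterov-Type Extrapolation: Convergence and Acceleration up to the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Barrio, Mart\'inez, Jiang and Cheng proved that the Bregman Proximal Gradient algorithm with extrapolation (BPGe) converges when the kernel is regular on all of $\R^d$ and the extrapolation coefficients stay away from $1$. We remove both restrictions at the same time for nonconvex definable problems with $\mathcal C^3$ smooth part. The coefficients may approach $1$ like $k/(k+\alpha)$ with $\alpha$ large, and the limit may lie on the boundary of the kernel's domain. For regular kernels, Shannon's entropy and fractional power kernels, the iterates have finite length and converge to a critical point. For smooth problems on the orthant we also prove acceleration without triangle scaling: the rate is $o(k^{-2})$ for the Shannon and power kernels, and $O(k^{-2})$ for Burg's entropy. For Poisson linear inverse problems with Burg's entropy, including underdetermined ones, the iterates have finite length and converge to a minimizer.
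\end{abstract}

\section{Introduction}

Bregman proximal gradient methods \cite{BBT,BSTV} replace Lipschitz continuity of the gradient by a comparison with a convex kernel $h$. They apply to
\begin{equation}\tag{P}
\inf\{\Psi(x):=f(x)+g(x):\ x\in\overline S\},
\end{equation}
where $S=\operatorname{int}\operatorname{dom}h$, $f$ is smooth and possibly nonconvex, and $g$ is convex. The BPGe algorithm of Zhang et al.\ \cite{Z} takes each step from the extrapolated point $y^k=x^k+\beta_k(x^k-x^{k-1})$. Their main theorem gives finite length and convergence to a critical point under the Kurdyka--\L ojasiewicz (KL) property.

That theorem has two restrictions. First, the line search enforces $\sup_k\beta_k<1$, which excludes the coefficients of Nesterov's method and FISTA \cite{BT}. Second, $h$ must be strongly convex on $\R^d$ with locally Lipschitz gradient, which excludes the entropies. In particular, the theorem does not cover the Poisson experiments of \cite{Z}, and it proves no acceleration.

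Later work has treated these issues separately. Other inertial Bregman methods for nonconvex problems are analyzed in \cite{MOPS,G}. Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} prove iterate convergence of Bregman methods with singular kernels. In Euclidean geometry, FISTA has finite length for convex problems with H\"olderian growth and large $\alpha$ \cite{ADLR}, whereas the Nesterov flow can have infinite length in general \cite{R}. For analytic nonconvex potentials, \cite{HJ} treats flows whose damping decays slowly enough in terms of the \L ojasiewicz exponent.

Accelerated Bregman rates for convex problems are known under triangle scaling \cite{HRX}, or when certain adaptive parameters stay bounded \cite{HRX,YTT}. The general sufficient condition for this boundedness in \cite{YTT} assumes a minimizer in $S$. We know of no published convergence theorem for nonconvex problems that allows both Nesterov-type coefficients and boundary limits of a singular kernel.

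We keep the BPGe iteration, except that a sign-constrained coordinate is not extrapolated when its relative change is large. Put $\tau_k=1/(1-\beta_k)$ and $T_k=\sum_{j\le k}\tau_j$. Our results are as follows.
\begin{enumerate}[(i)]
\item For regular, Shannon and power kernels, the conclusion of \cite{Z} holds when $\tau_k$ grows linearly with small slope, with arbitrary restarts. The limit satisfies the first-order conditions of (P), even on the boundary, and the rate is $o(1/T_k)$ (Theorem~\ref{th:main}).
\item For smooth, possibly nonconvex objectives on the orthant, a suitable line search restarts only finitely often. The rate is then $o(k^{-2})$, or $O(k^{-2})$ for Burg's entropy. Convex objectives need no line search (Theorem~\ref{th:acc}).
\item For Poisson problems with Burg's entropy, the iterates have finite length and converge to a minimizer (Theorem~\ref{th:poisson}). If some constraint has a positive multiplier, the gap has exact order $k^{-2}$, while for the algorithm of \cite{Z} it is at least of order $k^{-1}$ (Proposition~\ref{pr:lower}).
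\end{enumerate}
In exchange, we assume definability and $\mathcal C^3$ smoothness where \cite{Z} assumes the KL property and locally Lipschitz gradients. Both applications in \cite{Z} satisfy our assumptions. The constants and the threshold on $\alpha$ depend on the problem, so there is no conflict with the worst-case lower bound of \cite{DTAB}.

The proof tests the iteration against a vector field that plays the role of the multiplier $x-x^*$ of the convex theory \cite{SBC}. Lipschitz vector fields adapted to tame functions go back to the theory of Lipschitz stratifications \cite{P}. We construct ours from a selection theorem of Fefferman and Shvartsman \cite{FS}, in coordinates that flatten the singular metric. Reparametrization is also used in \cite{CFS}.

Section~\ref{s2} collects the tools and Section~\ref{s3} presents the algorithm. Section~\ref{s4} contains the convergence analysis, and Section~\ref{s5} treats the two applications.

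\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm and $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}$.

\subsection{Kernels and Local Norms}

Fix $0\le m\le d$ and $p\in[0,1]$, with the convention $p=1$ if $m=0$. Let
\[
S=\{x\in\R^d:x_1,\dots,x_m>0\},\qquad h(x)=h_0(x)+\sum_{i\le m}\theta(x_i).
\]
Here $\theta(u)=-\log u$ if $p=0$ (Burg), $\theta(u)=u^p/(p(p-1))$ if $0<p<1$, and $\theta(u)=u\log u$ if $p=1$ (Shannon). Thus $\theta''(u)=u^{p-2}$. The function $h_0$ is convex and $\mathcal C^3$ on $\R^d$, and $h_0+\frac12\sum_{i\le m}x_i^2$ has positive definite Hessian. The case $m=0$ gives the regular kernels. If $m=d$, we may take $h_0=0$.

Define $z:S\to\R^d$ by $z_i(x)=\int_1^{x_i}u^{p/2-1}du$ for $i\le m$ and $z_i(x)=x_i$ otherwise. If $p>0$, then $z$ is bounded on bounded sets. The local norm is
\[
\|v\|_x^2=|z'(x)v|^2=\sum_{i\le m}x_i^{p-2}v_i^2+\sum_{i>m}v_i^2,
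\]
with dual norm $\|\cdot\|_{x,*}$. On bounded subsets of $S$ we have $|v|\le C\|v\|_x$, and $\|v\|_x^2$ is comparable to $\ip{\nabla^2h(x)v}{v}$.

We set $\partial\Psi=\nabla f+\partial g$. A point $\bar x$ is \emph{critical} if $0\in\partial\Psi(\bar x)+N_{\overline S}(\bar x)$, where $N_{\overline S}$ is the normal cone.

\subsection{Definable Functions and Lipschitz Selections}

``Definable'' refers to a fixed o-minimal structure containing the exponential. An example is $\R_{\rm an,exp}$, which contains the semialgebraic functions and the restrictions of analytic functions to compact polytopes. We use definable choice and the monotonicity theorem \cite{DM}. By the latter, a definable scalar function $u(t)$ is $\mathcal C^1$ and monotone near $0^+$. If it is bounded, then
\begin{equation}\label{germ}
\int_0|u'|\,dt<\infty,\qquad tu'\to0,\qquad |tu'|\le|u|+o(t)\quad(t\downarrow0).
\end{equation}
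The first claim follows from monotonicity. The second follows because $tu'$ has a limit. The third is immediate if $u(0^+)\neq0$. If $u/t$ is bounded, the second claim applied to $u/t$ gives $tu'=u+o(t)$. In the remaining case $|u|$ increases and $|u|/t$ decreases near $0^+$, so $0\le t|u|'\le|u|$.

We also use the following case of \cite[Theorem 1.1]{FS}.

\begin{fs}
There is a constant $\gamma_d$ with the following property. Let $\mathcal F$ assign a nonempty compact convex subset of $\R^d$ to each point of a metric space. If every restriction of $\mathcal F$ to at most $2^d$ points has an $\ell$-Lipschitz selection, then $\mathcal F$ has a $\gamma_d\ell$-Lipschitz selection.
\end{fs}

\section{BPGe with Nesterov-Type Extrapolation}\label{s3}

The following assumption is in force throughout.

\begin{assumption}\label{as}
\begin{enumerate}[(i)]
\item $f$ is $\mathcal C^3$ on an open convex set $U\supset S$. The function $g$ is proper, lower semicontinuous and convex, and does not depend on $x_1,\dots,x_m$.
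\item $\Psi$ is coercive on $S$, $x^0\in S\cap\operatorname{dom}g$, and the closure of $B=\{x\in S:\Psi(x)\le\Psi(x^0)\}$ lies in $U$.
\item The restriction of $\Psi$ to each compact polytope in $U$ is definable.
\end{enumerate}
\end{assumption}

An $\ell_1$ penalty on the constrained coordinates is linear on $S$ and can be included in $f$.

\medskip\noindent\textbf{Algorithm 1: BPGe.}
Fix $\varepsilon\in(0,\frac14]$ and $x^{-1}=x^0$. For $k\ge0$ choose $\beta_k=1-1/\tau_k\in[0,1)$ and $\lambda_k\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Put $v^k=x^k-x^{k-1}$ and
\[
\hat v^k_i=\begin{cases}0&\text{if }i\le m\text{ and }|v_i^k|>\varepsilon x_i^k/\tau_k\quad(i\text{ is \emph{clipped}}),\\ v_i^k&\text{otherwise.}\end{cases}
\]
Then compute
\[
y^k=x^k+\beta_k\hat v^k,\qquad
x^{k+1}=\arg\min_{x\in S}\Big\{g(x)+\ip{\nabla f(y^k)}{x}+\lambda_k^{-1}D_h(x,y^k)\Big\}.
\]

For $m=0$ nothing is clipped, and this is the iteration of \cite{Z}. The next rule chooses $\beta_k$ by adaptive restart, in the spirit of \cite{OC}.

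\medskip\noindent\textbf{Algorithm 2: Line Search.}
Fix $\lambda_k=\lambda$, $\alpha\ge2$ and a function $K(\cdot,\cdot)$. Set $\tau_0=1$, $K_0=0$, and $K_k=K(x^{k-1},x^k)$ for $k\ge1$. At iteration $k\ge1$ try $\tau_k=\tau_{k-1}+1/\alpha$, and accept the step if
\begin{equation}\label{test}
\Psi(x^{k+1})+K_{k+1}\le\Psi(x^k)+K_k-\tfrac1{10}\big(K_k/\tau_k+\lambda^{-1}\|v^k-\hat v^k\|_{x^k}^2\big).
\end{equation}
Otherwise \emph{restart}: take the step with $\tau_k=1$.

\medskip
Thus $\beta_k=j/(j+\alpha)$, where $j$ counts the steps since the last restart. We first check that the steps are well defined. Put $\varphi_k=h-\lambda_kf$.

\begin{proposition}\label{pr:step}
If $Lh-f$ is convex on $S$ and $\lambda_k\le1/L$, then $x^{k+1}$ exists and is unique. Whenever $x^{k+1}$ exists,
\begin{equation}\label{descent}
\lambda_k\big(\Psi(x^{k+1})-\Psi(x^k)\big)+D_h(x^k,x^{k+1})\le D_{\varphi_k}(x^k,y^k)-D_{\varphi_k}(x^{k+1},y^k),
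\end{equation}
with equality if $g=0$, and
\begin{equation}\label{opt}
s^{k+1}:=\lambda_k^{-1}\big(\nabla\varphi_k(y^k)-\nabla\varphi_k(x^{k+1})\big)\in\partial\Psi(x^{k+1}).
\end{equation}
\end{proposition}
\begin{proof}
The step minimizes $M=\lambda_k\Psi+D_{\varphi_k}(\cdot,y^k)$, which equals $h+\lambda_kg$ plus an affine function. This gives \eqref{opt}. It also gives $M(x^k)-M(x^{k+1})\ge D_h(x^k,x^{k+1})$, with equality if $g=0$, which is \eqref{descent}. If $\varphi_k$ is convex, then $M\ge\lambda_k\Psi$ is coercive, so its closure has a minimizer in $\overline S$. The minimizer lies in $S$ because $\theta'(0^+)=-\infty$, and it is unique by strict convexity.
\end{proof}

\begin{lemma}\label{le:basic}
There is a compact polytope $\mathcal Q\subset U$, with $\overline B$ in its interior, such that the following holds as long as the iterates lie in $B$. The points $y^k$ lie in $\mathcal Q$, $|s^{k+1}|\le C$, and $C^{-1}\le x_i^{k+1}/x_i^k\le C$ for $i\le m$. In particular, $D_h(x^{k-1},x^k)$ is comparable to $\|v^k\|_{x^k}^2$.
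\end{lemma}
\begin{proof}
The $y^k$ are bounded and $y_i^k\ge x_i^k/2$ for $i\le m$. Hence $y^k$ is the midpoint of a point of $\overline B$ and a point of a fixed compact subset of $\overline S$. Such midpoints form a compact subset of the open convex set $U$, which gives $\mathcal Q$.

For $i\le m$ we have $s_i^{k+1}=\partial_if(x^{k+1})$, so \eqref{opt} bounds $|\theta'(x_i^{k+1})-\theta'(y_i^k)|$. Since $\theta''(u)\ge c/u$ on bounded sets, $|\log(x_i^{k+1}/y_i^k)|$ is bounded. Also $y_i^k/x_i^k\in[\frac34,\frac54]$. The components $s_i^{k+1}$ with $i>m$ are bounded directly by \eqref{opt}.
\end{proof}

The analysis uses only the following properties of a run.

\begin{definition}
A run of Algorithm 1 is \emph{admissible} with parameters $\sigma>0$, $\kappa\in(0,\frac12]$ and $\tau_*\ge\tau_0$ if there are numbers $K_k\ge\sigma\|v^k\|_{x^k}^2$, with $K_0=0$, such that
\begin{gather}
\Psi(x^{k+1})+K_{k+1}\le\Psi(x^k)+K_k-\sigma\big(K_k/\tau_k+\|v^k-\hat v^k\|_{x^k}^2\big)\quad(k\ge0),\label{energy}\\
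\tau_k|\lambda_k-\lambda_{k-1}|\le\tau_*,\qquad |\tau_k-\tau_{k-1}|\le\kappa\ \text{ whenever }\tau_k>\tau_*\quad(k\ge1).\label{sched}
\end{gather}
\end{definition}

\begin{proposition}\label{pr:adm}
Let $Lh-f$ be convex on $S$ and $\lambda\le1/L$. Then Algorithm 2 with $K=\lambda^{-1}D_h$ gives an admissible run with $\kappa=1/\alpha$, $\tau_*=1$ and $\sigma$ independent of $\alpha$. This remains true if further restarts are inserted at arbitrary times.
\end{proposition}
\begin{proof}
If $\tau_k=1$, then \eqref{descent} gives $\Psi(x^{k+1})+K_{k+1}\le\Psi(x^k)$. Otherwise \eqref{test} holds. So the iterates stay in $B$, and Lemma~\ref{le:basic} gives $K_k\ge c\|v^k\|^2_{x^k}$. In both cases \eqref{energy} follows for small $\sigma$.
\end{proof}

For $m=0$, the runs covered by the main theorem of \cite{Z} are admissible for every $\kappa$. Indeed, \cite[Lemma 1]{Z} gives \eqref{energy} with $K_k=D_h(x^{k-1},x^k)/\overline\lambda$, and \eqref{sched} holds for large $\tau_*$ because $\tau_k$ is bounded.

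\section{Convergence Analysis}\label{s4}

We begin with the geometric statement that replaces the KL inequality.

\begin{lemma}\label{le:field}
Let $\zeta\in\R$ and $R>0$. There are $\bar t>0$ and a nondecreasing function $\omega:(0,\bar t)\to(0,3d]$ such that, for each $t<\bar t$, some map $X:B\to\R^d$ satisfies, for all $x,\tilde x\in B$:
\begin{enumerate}[(a)]
\item $|X_i(x)|\le2x_i$ for $i\le m$, and
\[
\ip{s}{X(x)}\ge\tfrac34t-|\Psi(x)-\zeta-t|\quad\text{for all }s\in\partial\Psi(x)\text{ with }|s|\le R;
\]
\item $\|X(x)\|_x\le\omega(t)$;
\item $|z'(x)X(x)-z'(\tilde x)X(\tilde x)|\le4\gamma_d\,|z(x)-z(\tilde x)|$.
\end{enumerate}
If $p>0$, then moreover $\int_0\omega(t)\,dt/t<\infty$.
\end{lemma}
\begin{proof}
Let $N=2^d$. Given $t$ and $(u^1,\dots,u^N)\in B^N$, call $(\xi^1,\dots,\xi^N)$ \emph{feasible} if each $\xi^j$ satisfies (a) at $u^j$ and
\begin{equation}\label{coord}
|\xi_i^j-\xi_i^l|\le2|u_i^j-u_i^l|\quad\text{for all }i,j,l.
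\end{equation}
The \emph{cost} of $(u^j)$ is the smaller of $3d$ and the infimum of $\max_j\|\xi^j\|_{u^j}$ over feasible tuples, with $\inf\emptyset=\infty$. Let $\omega_0(t)$ be the supremum of the costs. It is definable, and definable choice gives curves $u^j(t)$ whose cost is at least $\omega_0(t)-t$.

\emph{A feasible tuple along these curves.} Fix $i$. Call two of the functions $0,u_i^1,\dots,u_i^N$ equivalent if their difference is $o(t)$. Inequivalent functions differ by at least $ct$ for small $t$. Choose a representative of each class, using $0$ for its own class. Let $\xi_i^j$ be $t$ times the derivative of the representative of $u_i^j$. By \eqref{germ},
\[
\xi^j=t(u^j)'+o(t).
\]
Equivalent functions receive the same value. For inequivalent ones, \eqref{germ} gives
\[
|\xi_i^j-\xi_i^l|\le|u_i^j-u_i^l|+o(t)\le2|u_i^j-u_i^l|.
\]
This proves \eqref{coord}. The same comparison with $0$ proves $|\xi_i^j|\le2u_i^j$ for $i\le m$.

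For small $t$, both $u^j$ and $\Psi\circ u^j$ are differentiable. The subgradient inequality for $g$, used on both sides of $t$, gives $(\Psi\circ u^j)'=\ip{s}{(u^j)'}$ for every $s\in\partial\Psi(u^j(t))$. The function $e(t)=\Psi(u^j(t))-\zeta-t$ is bounded. Hence, uniformly for $|s|\le R$,
\[
\ip{s}{\xi^j}=t+te'+o(t)\ge t-|e|-o(t).
\]
So the tuple is feasible for small $t$.

\emph{The size of the tuple.} If $p=0$, then $\|\xi^j\|_{u^j}\le2\sqrt m+o(1)$. Thus $\omega_0(t)<3d$ for small $t$, and we take $\omega=3d$.

Let $p>0$. A function that is not equivalent to $0$ is asymptotic to its representative. Therefore
\[
\omega_0(t)\le t+2t\sum_{i,l}|(z_i\circ u^l)'(t)|.
\]
The functions $z_i\circ u^l$ are bounded. By \eqref{germ}, $\omega:=\omega_0+t$ tends to $0$ and $\omega(t)/t$ is integrable. Being positive and definable, $\omega$ is nondecreasing near $0$.

In both cases, for small $t$, every element of $B^N$ has a feasible tuple satisfying (b).

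\emph{Passing to all of $B$.} Put $q=p/2-1\in[-1,0)$. If $0<u\le\tilde u$, $|\xi|\le2u$ and $|\tilde\xi-\xi|\le2(\tilde u-u)$, then
\[
|\tilde u^q\tilde\xi-u^q\xi|\le2\tilde u^q(\tilde u-u)+2u(u^q-\tilde u^q)\le4\int_u^{\tilde u}w^q\,dw.
\]
So for a feasible tuple, the map $u^j\mapsto z'(u^j)\xi^j$ is $4$-Lipschitz for the metric $|z(x)-z(\tilde x)|$. Apply the finiteness principle to the compact convex sets
\[
\mathcal F(x)=\{z'(x)\xi:\ \xi\text{ satisfies (a) and (b) at }x\}.\qedhere
\]
\end{proof}

Now fix an admissible run. It stays in $B$, and $\Psi(x^k)+K_k$ decreases to a finite limit $\zeta$. Write
\[
E_k=\Psi(x^k)+K_k-\zeta,\qquad\Delta_k=E_k-E_{k+1},\qquad\ell_k=\|v^k\|_{x^k}.
\]
Constants $c,C$ depend only on the problem, $x^0$, $\varepsilon$, $\sigma$, $\underline\lambda$ and $\overline\lambda$. Constants $C_*$ may also depend on $\tau_*$. None depends on $\kappa$. By \eqref{energy},
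\begin{equation}\label{diss}
\ell_k^2+K_k\le C\tau_k\Delta_k,\qquad\|v^k-\hat v^k\|^2_{x^k}\le C\Delta_k.
\end{equation}
We apply Lemma~\ref{le:field} with this $\zeta$, and with $R$ the bound on $|s^k|$ from Lemma~\ref{le:basic}.

\begin{lemma}\label{le:one}
For each $t<\bar t$ there are numbers $q_k$ with $|q_k|\le C\omega(t)\ell_k$ such that, whenever $k\ge1$ and $t/2<E_{k+1}\le t$,
\begin{equation}\label{one}
\tfrac14\underline\lambda\,t\le q_k-q_{k+1}+C(\tau_k\Delta_k+\tau_{k+1}\Delta_{k+1})+C_*\,\omega(t)\ell_k/\tau_k.
\end{equation}
\end{lemma}
\begin{proof}
Put $X^k=X(x^k)$ and
\[
P^k=\nabla\varphi_{k-1}(x^k)-\nabla\varphi_{k-1}(x^{k-1}),\qquad G^k=\nabla\varphi_k(y^k)-\nabla\varphi_k(x^k).
\]
By Lemma~\ref{le:basic}, both $P^k$ and $G^k$ have dual norm at most $C\ell_k$ at $x^k$. So $q_k=\ip{X^k}{P^k}$ obeys the stated bound. Since $\lambda_ks^{k+1}=G^k-P^{k+1}$,
\begin{equation}\label{ident}
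\lambda_k\ip{s^{k+1}}{X^{k+1}}=q_k-q_{k+1}+\ip{X^{k+1}-X^k}{G^k}+\ip{X^k}{G^k-P^k}.
\end{equation}
By Lemma~\ref{le:field}(a), the left side is at least $\lambda_k(t/4-K_{k+1})$.

Consecutive iterates have comparable constrained coordinates, and $|X_i^{k+1}|\le2x_i^{k+1}$ for $i\le m$. Hence $|(z'(x^{k+1})-z'(x^k))X^{k+1}|\le C\ell_{k+1}$. Together with Lemma~\ref{le:field}(c), this gives $\|X^{k+1}-X^k\|_{x^k}\le C\ell_{k+1}$. Thus
\[
\ip{X^{k+1}-X^k}{G^k}\le C\ell_k\ell_{k+1}.
\]

For the last term of \eqref{ident}, drop the index $k$ and let $Q=\nabla^2\varphi_k(x)$. Taylor's formula gives
\[
G-P=-Q\hat v/\tau-(\lambda_k-\lambda_{k-1})\nabla^2f(x)v-Q(v-\hat v)+e.
\]
Here $|e_i|\le C(x_i^{p-3}v_i^2+|v|^2)$ for $i\le m$, and $|e_i|\le C|v|^2$ otherwise. The bounds on $X$ give $|\ip Xe|\le C\ell^2$. By \eqref{sched}, the first two terms contribute at most $C_*\omega(t)\ell/\tau$.

Finally, $|(QX)_i|\le2x_i^{p-1}+C\le Cx_i^{p-1}$ for $i\le m$, because $p\le1$ and $x$ is bounded. A clipped coordinate has $|v_i|/x_i>\varepsilon/\tau$, so
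\[
|\ip{QX}{v-\hat v}|\le C\sum_{i\text{ clipped}}x_i^{p-1}|v_i|\le C\tau\|v-\hat v\|_x^2.
\]
Insert these estimates in \eqref{ident} and use \eqref{diss}.
\end{proof}

If some $E_k$ vanishes, then \eqref{diss} shows that the run is eventually constant, and the length and rate bounds below are trivial. Otherwise we sum \eqref{one} over dyadic levels of the energy. Set
\[
t_n=2^{-n},\qquad I_n=\{k:t_n/2<E_k\le t_n\},\qquad W_n=\sum_{k:\,E_k>t_n/2}\tau_k.
\]
Each $I_n$ is a finite, possibly empty, interval of integers, and $\sum_{k\in I_n}\Delta_k\le t_n$.

\begin{lemma}\label{le:level}
There is $\kappa_0\in(0,\frac12]$, independent of $\tau_*$, such that for $\kappa\le\kappa_0$ and all large $n$,
\[
t_nW_n\le\tfrac23\,t_{n-1}W_{n-1}+C_*\big(t_n+\omega(t_n)^2\big).
\]
\end{lemma}
\begin{proof}
We first derive two consequences of \eqref{sched}:
\begin{equation}\label{tau}
\tau_k^2\le\tau_*^2+2\kappa T_k,\qquad\sum_{j=1}^k\tau_j(1+|\tau_j-\tau_{j-1}|)^2\le C_*T_k.
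\end{equation}
The first follows by induction, since $\tau_k^2-\tau_{k-1}^2\le2\kappa\tau_k$ when $\tau_k>\tau_*$. In the second, $|\tau_j-\tau_{j-1}|\le\tau_*$ unless $\tau_j\le\tau_*$ and $\tau_j<\tau_{j-1}$. Each such exceptional term is at most $C_*(1+\tau_{j-1}^2-\tau_j^2)$. The total decrease of $\tau_j^2$ up to time $k$ is at most $\tau_0^2$ plus its total increase, hence at most $\tau_*^2+2\tau_*T_k$. This proves \eqref{tau}.

Write $t=t_n$, $W=W_n$, $\omega=\omega(t)$ and $\bar\tau^2=\tau_*^2+2\kappa W$. Then $\tau_k\le\bar\tau$ on $I_n$. Let $a\le b$ be the first and last indices in $I_n$ with $K_k\le t$. For $k\in I_n\setminus[a,b]$ we have $t\tau_k\le\tau_kK_k\le C\bar\tau^2\Delta_k$. If there are no such indices $a,b$, this estimate covers all of $I_n$. Also $t\tau_b\le t\bar\tau^2$.

If $a<b$, multiply \eqref{one} by $\tau_k$ and sum over $a\le k<b$. Summation by parts gives
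\[
\sum_{k=a}^{b-1}\tau_k(q_k-q_{k+1})=\tau_aq_a-\tau_{b-1}q_b+\sum_{k=a+1}^{b-1}(\tau_k-\tau_{k-1})q_k.
\]
The boundary terms are at most $C\bar\tau\omega\sqrt t\le C_*\omega\sqrt{tW}$. By Cauchy--Schwarz, \eqref{diss} and \eqref{tau},
\[
\sum_{k\in I_n}(1+|\tau_k-\tau_{k-1}|)\ell_k\le C_*\sqrt{tW}.
\]
Altogether, $t(W_n-W_{n-1})\le C\bar\tau^2t+C_*\omega\sqrt{tW}$. Young's inequality yields
\[
W_n-W_{n-1}\le(2C\kappa+\tfrac18)W_n+C_*(1+\omega^2/t).
\]
Choose $\kappa_0$ with $2C\kappa_0\le\frac18$. Then $W_n\le\frac43W_{n-1}+C_*(1+\omega^2/t)$. Multiply by $t_n=t_{n-1}/2$.
\end{proof}

The next lemma excludes boundary limits with a multiplier of the wrong sign.

\begin{lemma}\label{le:kkt}
If $i\le m$ and $x_i^{k+1}>y_i^k$ for all large $k$, then $x_i^k\not\to0$. Consequently, if $x^k\to\bar x$, then $\bar x$ is critical.
\end{lemma}
\begin{proof}
Suppose $x_i^k\to0$. If $v_i^k\ge0$, or if $i$ is clipped, at some large $k$, then $x_i^k$ increases from then on, which is impossible. So $w_k=-v_i^k/x_i^k$ lies in $(0,1/(4\tau_k)]$ for large $k$. From $x_i^{k+1}>x_i^k(1-\beta_kw_k)$ we get
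\[
w_{k+1}\le\frac{\beta_kw_k}{1-\beta_kw_k}\le\Big(1-\frac3{4\tau_k}\Big)w_k.
\]
Since $\tau_k\le\tau_*+k/2$, it follows that $w_k=O(k^{-3/2})$. The product of the ratios $x_i^{k-1}/x_i^k=1+w_k$ therefore converges, a contradiction.

Now let $x^k\to\bar x$, so that $y^k\to\bar x$. By \eqref{opt} and closedness of $\partial g$, we have $s^k\to\bar s\in\partial\Psi(\bar x)$, where $\bar s_i=0$ for $i>m$ and $\bar s_i=\partial_if(\bar x)$ for $i\le m$. For $i\le m$,
\[
\theta'(x_i^{k+1})-\theta'(y_i^k)=-\lambda_k\bar s_i+o(1).
\]
Hence $\bar s_i=0$ if $\bar x_i>0$. By the first part, $\bar s_i\ge0$ if $\bar x_i=0$. Thus $-\bar s\in N_{\overline S}(\bar x)$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as}, every admissible run with $\kappa\le\kappa_0$ has the following properties.
\begin{enumerate}[(i)]
\item For every $p\in[0,1]$, $\Psi(x^k)\to\zeta$ and $\limsup_kT_kE_k\le C_*$.
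\item If $p>0$, in particular if $m=0$, then $\sum_k|x^k-x^{k-1}|<\infty$, the iterates converge to a critical point $\bar x\in\overline S$, and
\[
\Psi(x^k)-\Psi(\bar x)\le E_k=o(1/T_k).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\in I_n$ we have $T_kE_k\le t_nW_n$. Since $\omega\le3d$, Lemma~\ref{le:level} gives the bound in (i). By \eqref{diss} and \eqref{tau}, $K_k\le C\tau_kE_k\to0$, so $\Psi(x^k)\to\zeta$.

If $p>0$, then $\sum_n\omega(t_n)<\infty$. Taking square roots in Lemma~\ref{le:level} and summing gives $\sum_n\sqrt{t_nW_n}<\infty$. Thus $T_kE_k\to0$. The length is finite because
\[
\sum_{k\in I_n}|v^k|\le C\sum_{k\in I_n}\sqrt{\tau_k\Delta_k}\le C\sqrt{t_nW_n}.
\]
The limit is critical by Lemma~\ref{le:kkt}. Since $g$ is lower semicontinuous and has bounded subgradients along the run, $g(x^k)\to g(\bar x)$. Hence $\zeta=\Psi(\bar x)$.
\end{proof}

One need not know $\kappa_0$ to use this theorem. If the increment $1/\alpha$ in Algorithm 2 is replaced by $1/\log(9+\tau_{k-1})$, then \eqref{sched} holds with $\kappa=\kappa_0$ for some $\tau_*$, on every problem.

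To turn Theorem~\ref{th:main} into an accelerated rate, we must show that $T_k$ grows quadratically. For the rest of this section let
\begin{equation}\label{orthant}
m=d,\qquad h_0=0,\qquad g=0,\qquad\lambda_k=\lambda.
\end{equation}
If $i$ is not clipped, then $w=|v_i^k|/x_i^k\le1/(4\tau_k)$, so
\begin{equation}\label{ratio}
\Big(\frac{1-w}{1+w}\Big)^2\ge1-4w\ge\beta_k.
\end{equation}
Put $d_i=D_\theta(x_i^{k-1},x_i^k)$. Comparing the extreme values of $\theta''$ on $[(1-w)x_i^k,(1+w)x_i^k]$ and using \eqref{ratio} gives $D_\theta(x_i^k,y_i^k)\le\beta_kd_i$. Therefore
\begin{equation}\label{kin}
D_h(x^{k-1},x^k)-D_h(x^k,y^k)\ge\sum_{i\text{ not clipped}}d_i/\tau_k+\sum_{i\text{ clipped}}d_i.
\end{equation}

We consider two variants.
\begin{description}
\item[(C)] $f$ and $Lh-f$ are convex on $S$, $\lambda\le1/L$, and $\beta_k=k/(k+\alpha)$ with no line search.
\item[(N)] $f$ may be nonconvex, $\varepsilon$ and $\lambda$ are small enough, and Algorithm 2 uses
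\[
K(x^-,x)=\lambda^{-1}D_h(x^-,x)+\tfrac12\ip{\nabla f(x)}{x-x^-}+\tfrac34\lambda\|\nabla f(x)\|_{x,*}^2.
\]
\end{description}
In (C) take $K_k=\lambda^{-1}D_h(x^{k-1},x^k)$. By \eqref{descent}, \eqref{kin} and Lemma~\ref{le:basic}, the run is admissible with $\kappa=1/\alpha$, $\tau_*=1$ and $\sigma$ independent of $\alpha$. Moreover,
\begin{equation}\label{curv}
\Delta_k\ge D_f(x^k,y^k).
\end{equation}
The gradient terms in (N) are modeled on the energy for Hessian-driven damping \cite{AABR}. They cancel the effect of negative curvature up to a cubic error. Controlling such errors by restarts is an idea also used in \cite{LL}.

\begin{lemma}\label{le:accept}
Variant (N) is well defined and admissible with $\kappa=1/\alpha$, $\tau_*=1$ and $\sigma$ independent of $\alpha$. At a restart, $K_k\le E_k$. There is $c_0>0$, independent of $\alpha$, such that a trial value $\tau$ is accepted whenever $\tau^2K_k\le c_0$.
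\end{lemma}
\begin{proof}
Let $\delta=\varepsilon+\lambda$ and $F=\lambda f$. In this proof, the constants $C$ and those in $O(\cdot)$ do not depend on $\varepsilon$ or $\lambda$. Write $x^-,x,y,x^+$ for the points of one step, and assume inductively that $x^-,x\in B$.

For small $\lambda$, the equations $\theta'(x_i^+)=\theta'(y_i)-\partial_iF(y)$ have solutions with $x_i^+/y_i=1+O(\lambda)$. So corresponding coordinates of the four points have ratios $1+O(\delta)$. As in Lemma~\ref{le:basic}, the points lie in a fixed compact convex subset of $U$. Put
\[
v=x-x^-,\quad w=y-x,\quad r=x^+-y,\quad s=\nabla F(x),\quad s^+=\nabla F(x^+),
\]
and take all norms at $x$. Both $\nabla F(y)$ and $s^+$ equal $-\nabla^2h(x)r$ up to an error $O(\delta\|r\|)$ in the dual norm. For $k\ge1$ and small $\delta$,
\begin{equation}\label{Kcomp}
\tfrac15(\|v\|^2+\|s\|_*^2)\le\lambda K_k\le\|v\|^2+\|s\|_*^2.
\end{equation}
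In the same way, $K_{k+1}\ge0$.

If $\tau=1$, then $y=x$, and \eqref{descent} gives
\[
\lambda\big(f(x^+)+K_{k+1}-f(x)\big)=\big(-\tfrac12-\tfrac12+\tfrac34+O(\delta)\big)\|r\|^2\le0.
\]
Together with \eqref{test} and \eqref{Kcomp}, this closes the induction and proves admissibility. It also gives $K_k\le\Delta_k\le E_k$ at a restart.

Now consider a trial step, and let $\Gamma=\|\hat v\|^2/\tau+\|v-\hat v\|^2$. Then $\|v-w\|^2\le\Gamma$ and $\|v\|^2\le\tau\Gamma$. With $H=\nabla^2F(x)$, Taylor's formula gives
\begin{align*}
&\tfrac12\ip{s^+}{w+r}-\tfrac12\ip sv-D_F(x,y)\\
&\qquad=\ip{s^+}r-\tfrac12\ip s{r+v-w}-\tfrac12\ip{Hr}r+O(|w|^3+|r|^3).
\end{align*}
Since $\|r\|\le C\|\nabla F(y)\|_*\le C(\|s\|_*+\|v\|)$, the remainder is at most
\[
\mathcal R=C\tau\sqrt{\lambda K_k}\,(\Gamma+\|r\|^2).
\]
Combining this with \eqref{descent} and \eqref{kin}, we find
\begin{align*}
&\lambda\big(f(x^+)+K_{k+1}-f(x)-K_k\big)\\
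&\quad\le-(\tfrac12-C\delta)\Gamma-(\tfrac34-C\delta)\|r\|^2-\tfrac34\|s\|_*^2+\tfrac12\|s\|_*(\|r\|+\sqrt\Gamma)+\mathcal R\\
&\quad\le-\big(\tfrac14-C\delta-C\tau\sqrt{\lambda K_k}\big)(\Gamma+\|r\|^2+\|s\|_*^2).
\end{align*}
By \eqref{Kcomp}, $\lambda K_k/\tau+\|v-\hat v\|^2\le2\Gamma+\|s\|_*^2$. So \eqref{test} holds as soon as $C\delta+C\tau\sqrt{\lambda K_k}\le\frac1{20}$.
\end{proof}

\begin{theorem}\label{th:acc}
Assume \eqref{orthant} and use variant (C) or (N). There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$, there are only finitely many restarts and the following hold.
\begin{enumerate}[(i)]
\item If $p>0$, the iterates have finite length, converge to a critical point $\bar x$, and satisfy $f(x^k)-f(\bar x)\le o(k^{-2})$.
\item If $p=0$, then $\hat v^k=v^k$ for all large $k$, and $|f(x^k)-\zeta|=O(k^{-2})$. If $f$ is convex, then $\zeta=\inf_Sf$.
\item If $p=0$ and $\mathcal Z=\{x\in\overline B:x_i\partial_if(x)=0\text{ for all }i\}$ is countable, the iterates converge to a critical point.
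\end{enumerate}
\end{theorem}
\begin{proof}
Take $\alpha\ge1/\kappa_0$. Let $\tau\le2\tau_{k-1}$ be the value first tried at iteration $k$. By \eqref{tau} and Theorem~\ref{th:main}(i),
\begin{equation}\label{small}
\limsup_k\tau^2E_k\le8C_*/\alpha.
\end{equation}
By Lemma~\ref{le:accept}, a restart requires $c_0<\tau^2K_k\le\tau^2E_k$. For large $\alpha$ this happens only finitely often. Hence $\tau_k\sim k/\alpha$ and $T_k\sim k^2/(2\alpha)$, and (i) follows from Theorem~\ref{th:main}.

Let $p=0$. Clipping at iteration $k$ implies $\sigma\varepsilon^2/\tau_k^2\le\Delta_k\le E_k$. For large $\alpha$, \eqref{small} excludes this for all large $k$. Then $\ell_k=O(1/k)$, and by \eqref{opt} also $\|\nabla f(x^k)\|_{x^k,*}=O(1/k)$. So $K_k=O(k^{-2})$, and $f(x^k)-\zeta=E_k-K_k=O(k^{-2})$. The set of cluster points lies in $\mathcal Z$, and it is connected because $v^k\to0$. This proves (iii).

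Finally, let $f$ be convex. If $x,\tilde x\in\mathcal Z$ have the same support, then $\ip{\nabla f(x)-\nabla f(\tilde x)}{x-\tilde x}=0$. As $\nabla^2f\succeq0$ on the segment between them, $\nabla f(x)=\nabla f(\tilde x)$. So $\nabla f$ takes finitely many values on $\mathcal Z$, and by connectedness $\nabla f(x^k)$ converges to some $\bar s$. If $\bar s_i<0$, then $x_i^k\to0$ and eventually $x_i^{k+1}>y_i^k$, contrary to Lemma~\ref{le:kkt}. Every cluster point is therefore critical, hence a minimizer.
\end{proof}

By Sard's theorem, applied on each face of the orthant, the countability condition in (iii) holds for $f+\ip a\cdot$ for almost every $a\in\R^d$.

\section{Applications}\label{s5}

\subsection{Application to Poisson Linear Inverse Problems}

Let $A$ be a nonnegative matrix with no zero row or column, and let $b>0$ and $a\ge0$ be vectors. Consider
\begin{equation}\tag{PLIP}
\min_{x\ge0}\ f(x)=\sum_j\big((Ax)_j-b_j\log(Ax)_j\big)+\ip ax.
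\end{equation}
Assumption~\ref{as} holds with $U=\{x:Ax>0\}$. For Burg's entropy, $Lh-f$ is convex with $L=\sum_jb_j$ \cite[Lemma 7]{BBT}. An underdetermined problem can have a continuum of minimizers, so Theorem~\ref{th:acc}(iii) is not enough. The accelerated rate itself yields convergence.

\begin{theorem}\label{th:poisson}
Assume \eqref{orthant} with $p=0$, and use variant (C) with $\alpha\ge\alpha_0$. Suppose $f(x)=\psi(Ax)+\ip ax$, where $\psi$ is $\mathcal C^2$ with positive definite Hessian on an open convex set containing $AU$, as in (PLIP). Then the iterates have finite length and converge to a minimizer $\bar x$, and $f(x^k)-f(\bar x)=O(k^{-2})$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:acc}, only finite length remains to be proved. Take $k$ so large that nothing is clipped. By \eqref{curv},
\[
\sum_{j\ge k}|Av^j|^2=O(E_k)=O(k^{-2}).
\]
Cauchy--Schwarz on dyadic blocks gives $\sum_k|Av^k|<\infty$. Since $\sum_k|f(x^k)-f(x^{k-1})|<\infty$, also $\sum_k|\ip a{v^k}|<\infty$. With $\mathcal N=\ker A\cap a^\perp$, we obtain
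\begin{equation}\label{normal}
\sum_k\operatorname{dist}(v^k,\mathcal N)<\infty.
\end{equation}

We may assume $\mathcal N\ne\{0\}$. Let $D^k=\operatorname{diag}(1/(x_i^{k+1}y_i^k))$, and let $\Pi_k$ be the $D^k$-orthogonal projection onto $\mathcal N$. The update reads $D^k(x^{k+1}-y^k)=-\lambda\nabla f(y^k)$, and the right side lies in $\mathcal N^\perp$. Hence
\[
\Pi_kv^{k+1}=\beta_k\Pi_kv^k.
\]
Let the columns of $V$ form a basis of $\mathcal N$. Cramer's rule and the Cauchy--Binet formula give the classical representation of weighted least squares (see \cite{BeT}):
\[
\Pi_kv=\sum_J\mu_J^k\,VV_J^{-1}v_J,\qquad\mu_J^k\propto\det(V_J)^2\prod_{i\in J}D^k_{ii},\qquad\sum_J\mu_J^k=1.
\]
Here $J$ runs over the sets of rows for which $V_J$ is square and invertible. Since $D_{ii}^k/D_{ii}^{k-1}=1+O(1/\tau_k)$, the $\Pi_k$ are bounded and $\Pi_k-\Pi_{k-1}=O(1/\tau_k)$.

Write $v^k=n^k+e^k$ with $n^k=\Pi_{k-1}v^k$. By \eqref{normal}, $\sum_k|e^k|<\infty$. Since $\Pi_kn^k=n^k$ and $\Pi_{k-1}e^k=0$,
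\[
n^{k+1}=\beta_k\big(n^k+(\Pi_k-\Pi_{k-1})e^k\big).
\]
Using $\tau_k\beta_k=\tau_{k-1}-(1-1/\alpha)$, we get
\[
(1-1/\alpha)|n^k|\le\tau_{k-1}|n^k|-\tau_k|n^{k+1}|+O(|e^k|).
\]
Summing gives $\sum_k|n^k|<\infty$.
\end{proof}

This rate is exact, and it cannot be reached in the parameter range of \cite{Z}.

\begin{proposition}\label{pr:lower}
Suppose a minimizer $\bar x$ of (PLIP) has $\partial_if(\bar x)>0$ for some $i$. Then the run in Theorem~\ref{th:poisson} satisfies $f(x^k)-f(\bar x)\ge ck^{-2}$. The algorithm of \cite{Z}, with Burg's entropy and a constant stepsize, satisfies $f(x^k)-f(\bar x)\ge ck^{-1}$.
\end{proposition}
\begin{proof}
Convexity and the optimality conditions give $f(x^k)-f(\bar x)\ge\partial_if(\bar x)\,x_i^k$. Let $\pi_k=|1/x_i^k-1/x_i^{k-1}|$. The update $1/x_i^{k+1}=1/y_i^k+\lambda\partial_if(y^k)$ gives
\[
\pi_{k+1}\le\beta_k\frac{x_i^{k-1}}{y_i^k}\,\pi_k+\lambda|\partial_if(y^k)|,
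\]
where the first term is absent if $i$ is clipped. For our run, \eqref{ratio} bounds the coefficient by $1$. So $\pi_k=O(k)$ and $1/x_i^k=O(k^2)$.

For the algorithm of \cite{Z}, its line search and \eqref{descent} keep the iterates in $B$ and give $D_h(x^{k-1},x^k)\to0$. Thus $x_i^{k-1}/y_i^k\to1$ and $\nabla f(y^k)$ is bounded. Since $\sup_k\beta_k<1$, we get $\pi_k=O(1)$ and $1/x_i^k=O(k)$.
\end{proof}

\subsection{Application to Quadratic Inverse Problems}

Let $f(x)=\frac14\sum_j(x^TA_jx-b_j)^2$, let $g$ be a positive multiple of the $\ell_1$ norm, and let $h(x)=\frac14|x|^4+\frac12|x|^2$. Then $m=0$, $\Psi$ is coercive and semialgebraic, and $Lh-f$ is convex for large $L$ \cite[Lemma 5.1]{BSTV}. Use Algorithm 2 with $K=\lambda^{-1}D_h$, $\lambda\le1/L$ and large $\alpha$. By Proposition~\ref{pr:adm} and Theorem~\ref{th:main}, the iterates have finite length and converge to a critical point, whether or not the coefficients approach $1$.

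\section{Conclusions}

For definable problems, the convergence of BPGe requires neither a regular kernel nor coefficients bounded away from $1$. Allowing Nesterov-type coefficients gives rates of order $k^{-2}$ in the Shannon, power and Burg geometries, including at boundary solutions.

Two points are not settled here. The threshold $\alpha_0$ is not explicit. For Burg's entropy, the rate holds for every objective covered by Theorem~\ref{th:acc}, but convergence of the iterates is proved only under the hypotheses of Theorem~\ref{th:acc}(iii) or Theorem~\ref{th:poisson}.

\end{document}
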